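# The Sample Complexity of Learning Random Hierarchies without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many unlabeled sentences are needed to recover the grammar of the Random Hierarchy Model, which has $v$ symbols per level and $m$ rules per symbol. The best previous guarantee is of order $vm^3$, up to logarithms. First, we prove that a layerwise spectral method recovers the grammar exactly, in polynomial time, from $\tilde O(vm^2)$ sentences. For sparse grammars, with $v\ge 30r\,m^r$, we improve this to $\tilde O(vm^{3/2+1/(2r)})$. We then show that the information-theoretic sample complexity is $\Theta(vm\log v)$. Finally, when a constant fraction of all tuples are rules, we prove that polynomials of polylogarithmic degree cannot recognize synonyms from $vm^2/\mathrm{polylog}(v)$ sentences. In that regime the statistical complexity is thus settled up to constants, and our efficient rate meets the low-degree barrier up to logarithms.

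## 1 Introduction

Although self-supervised learners extract hierarchical structure from raw data, little is known about the smallest amount of data that makes this possible. The Random Hierarchy Model (RHM) of Cagnetta et al. (2024) is a standard setting for the question. It generates sentences from a random grammar of depth $L$, in which each of $v$ symbols has $m$ interchangeable expansions, called *synonyms*. Learning from class labels or from token correlations takes a number of samples exponential in $L$. Korchinski, Favero and Wyart (2026) showed that a learner that predicts its own latent variables needs only about $vm^3$ samples at any depth. The grammar, however, has just $vm$ rules per level. This leaves open where the true sample complexity lies, and whether efficient algorithms can reach it.

In this paper we prove the following bounds, where $\tilde O$ and $\tilde\Omega$ hide logarithms.

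| Learner | Regime | Sentences |
|---|---|---|
| Polynomial time (Theorem 1) | rule density bounded away from 1 | $\tilde O(vm^2)$ |
| Polynomial time (Theorem 2) | $v\ge 30r\,m^r$ | $\tilde O(vm^{3/2+1/(2r)})$ |
| Unrestricted (Theorem 3) | rule density bounded away from 1 | $\Theta(vm\log v)$ |
| Low-degree polynomials (Theorem 4) | constant rule density | $\tilde\Omega(vm^2)$ |

Our algorithms rest on one observation. When the context of a patch is averaged over sentences, only the dependence on its parent symbol survives. The second-moment operator of these averages therefore has low rank. It can be used to compare two patches long before the context distribution of either one can be estimated from its own occurrences.

To our knowledge, these are the first matching bounds for recovering the RHM grammar.

## 2 Related Works

Mossel (2016) and Malach and Shalev-Shwartz (2018) proposed tree-structured generative models for the study of deep learning. For the RHM, Cagnetta et al. (2024) found that supervised networks need about $m^L$ samples per class. Ren et al. (2026) proved a guarantee for layerwise training that is also exponential in $L$. Cagnetta and Wyart (2024) studied learning from token correlations. The closest work is Korchinski et al. (2026). We keep their outer loop, which clusters patches by context and then moves up one level, and we replace the clustering step.

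Several of our tools have precedents. Tian et al. (2020) analyzed contrastive learning through the covariance of conditionally averaged features and showed that it has rank one on a binary latent tree. We use an uncentered operator of the same kind. The projection argument follows McSherry (2001) and Vu (2018). Comparing distributions through collisions comes from closeness testing (Chan et al., 2014), and Czumaj et al. (2015) applied it to random walks for clustering. Chin et al. (2025) showed that path counts beat the Kesten–Stigum bound in block models with many communities. Theorem 2 is an effect of that type.

The lower bound uses the low-degree framework for estimation of Schramm and Wein (2022), with a dual certificate as in Sohn and Wein (2025). Centering each connected component separately is an idea of Carpentier et al. (2025). The RHM adds three difficulties: its block tensor is random, forbidden tuples have probability exactly zero, and its classes have exactly equal sizes.

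## 3 Overall Framework

**Notation.** Fix a branching factor $s\ge2$ and a constant $f_0<1$. Let $N=vm$, and assume that the *rule density* $f=N/v^s$ is at most $f_0$. For depth $L\ge2$ and failure probability $\delta\le1/2$, put $\Lambda=\log(vL/\delta)$. Constants $c,C,C_0,C_1$ depend only on parameters declared fixed, and $c,C$ may change between lines. We write $A_x$ for row $x$ of a matrix $A$, and $\|\cdot\|$ for the Euclidean or operator norm.

**The generative model.** Independently for each $\ell=1,\dots,L$, draw a uniform $N$-element set of *rules* $R_\ell\subset[v]^s$ and a uniform $m$-to-one *parent map* $\sigma_\ell:R_\ell\to[v]$. Rules with the same parent are synonyms.

To generate a sentence, start with a uniform symbol at level $L$. Repeatedly replace each level-$\ell$ symbol $a$ by an independent uniform element of $\sigma_\ell^{-1}(a)$. The learner sees the $s^L$ symbols at level $0$, and knows $s,v,m,L$.

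**The objective.** To *recover the grammar* is to output $(R_\ell,\sigma_\ell)_{\ell<L}$ and $R_L$, up to renaming the hidden symbols. This determines the sentence distribution and every non-root latent variable exactly.

The map $\sigma_L$ does not affect unlabeled data. Once the grammar is recovered, $O(vm\Lambda)$ sentences labeled by their root reveal $\sigma_L$ by coupon collecting, which gives zero classification error. Success probabilities include the draw of the grammar.

**Assumption 1.** $\min(v,m)\ge C_0\Lambda^2$ for a sufficiently large constant $C_0$.

**One level at a time.** Suppose $\sigma_1,\dots,\sigma_{\ell-1}$ are known and $\ell<L$. Decode a sentence to level $\ell-1$, and cut its first $s^2$ symbols into *patches* $X_1,\dots,X_s\in R_\ell$.

Let $W$ be the law of the rule used by the leftmost node at level $\ell+1$, and write $\sigma=\sigma_\ell$. The patches arise by drawing $(a_1,\dots,a_s)\sim W$ and then drawing each $X_i$ independently and uniformly from $\sigma^{-1}(a_i)$. It suffices to recover the synonym classes from such samples.

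All proofs are in the Appendix.

## 4 The Context Operator

A *batch of degree $D$* consists of $\mathrm{Poisson}(DN)$ sentences. Let $Y(x,y)$ count those with $(X_1,X_2)=(x,y)$. Define
$$K(a,b)=v\sum_{z\in[v]^{s-2}}W(a,b,z),\qquad H(x,a)=\mathbf 1[\sigma(x)=a].$$
The entries of $Y$ are independent Poisson variables. Since $H^\top H=mI$, their mean matrix $M$ satisfies
$$M^j=\frac{D^j}{m}\,HK^jH^\top\qquad(j\ge1).\tag{1}$$

The row $M_x$ is the averaged context of $x$, and it depends only on $\sigma(x)$. Hence the *context operator* $M^\top M$ has rank at most $v$.

**Algorithm.** At each level, take $D=C_1m\Lambda$ and proceed as follows.

1. From one batch $Y^0$, compute the projector $P$ onto the eigenvectors of $(Y^0)^\top Y^0$ whose eigenvalues exceed the $(v+1)$-st largest.
2. From two further batches $Y,Y'$, compute $\langle (Y_x-Y_{x'})P,\ (Y'_x-Y'_{x'})P\rangle$ for every pair of patches.
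3. Repeat step 2 on $C\Lambda$ independent pairs of batches. Declare $x,x'$ synonyms if most values are below $\theta/2$, where $\theta=cD^2/m^2$.

**Theorem 1 (Efficient recovery).** *Under Assumption 1, this polynomial-time algorithm recovers the grammar with probability at least $1-\delta$ from $Cvm^2\Lambda^2$ sentences.*

For intuition, take $s=2$. A patch has about $m^2$ possible neighbors. Estimating their distribution directly takes about $m^2$ occurrences of the patch, or $vm^3$ sentences. Testing whether two such distributions are equal takes only about $m$ occurrences. When $m\gg v$, accidental collisions overwhelm this test, and the projection suppresses them.

### 4.1 Sparse grammars

All positions share the same rules, so a context patch has contexts of its own. We can therefore replace $YP$ in step 2 by a product $Y^1\cdots Y^r$ of independent count matrices, and use much smaller batches.

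**Theorem 2 (Recovery through longer contexts).** *Fix an integer $r\ge2$. If $v\ge30r\,m^r$ and $m\ge C_0\Lambda^{2r^2}$, then the grammar can be recovered in polynomial time, with probability at least $1-\delta$, from*
$$C\,v\,m^{3/2+1/(2r)}\Lambda^{3/2}$$
*sentences.*

## 5 Statistical and Computational Limits

### 5.1 Unrestricted learners

**Theorem 3 (Statistical complexity).** *Under Assumption 1, exhaustive search recovers the grammar with probability at least $1-\delta$ from $Cvm\Lambda$ sentences. With at most $\frac12vm\log(vm)$ sentences, every learner succeeds with probability $o(1)$ as $v\to\infty$.*

The sample complexity is thus $\Theta(vm\log v)$ whenever $L/\delta\le\mathrm{poly}(v)$. Up to a constant, it is the time needed to see every top-level rule once.

### 5.2 Low-degree learners

A polynomial of degree $k$ in the sentence counts is a sum of terms that each inspect at most $k$ sentences. Polylogarithmic degree is a standard proxy for spectral and message-passing algorithms.

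We give the learner all the sets $R_1,\dots,R_L$ and all parent maps below level $L-1$. The coefficients of its polynomial may depend arbitrarily on this information, and expectations below are conditional on it. Fix two distinct rules in $R_{L-1}$, and let $\mathcal I$ be the event that they are synonyms. Its probability is $q=(m-1)/(N-1)$.

**Theorem 4 (Low-degree barrier).** *Fix $f_1>0$. Let $f\in[f_1,f_0]$, let $v$ be sufficiently large, and let $1\le k\le v^{1/4}$. Draw $\mathrm{Poisson}(n)$ sentences, where*
$$\eta:=(k\log v)^C\,\frac{n}{vm^2}\le\frac12.$$
*With probability at least $1-1/v$ over $R_L$, every polynomial $F$ of degree at most $k$ in the sentence counts satisfies*
$$\mathbb E[F\mid\mathcal I]^2\le(1+2\eta)\,\mathbb E[F^2].$$
*Consequently, $\mathbb E(F-\mathbf 1_{\mathcal I})^2\ge q-(1+2\eta)q^2$.*

The constant predictor has error $q-q^2$. So below $vm^2/\mathrm{polylog}(v)$ sentences, polylogarithmic degree removes only an $O(1/v)$ fraction of that error. By Theorem 3, an unrestricted learner identifies all synonyms from far fewer sentences.

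## 6 Conclusion and Future Works

At constant rule density, the RHM grammar is determined by $\Theta(vm\log v)$ sentences and is efficiently recoverable from $\tilde O(vm^2)$. Low-degree methods cannot improve the second exponent. Theorem 4 is unconditional for that class, but for general polynomial-time algorithms it is evidence rather than a proof.

At vanishing density the optimal efficient exponent remains open, and Theorem 2 shows that it can be below $2$. It is also open whether gradient training of a neural network attains these rates.

---

# Appendix

## A Tools and Basic Setting (Section 3)

We use four known facts.

**(F1)** The entries of a uniformly permuted list are negatively associated, as are nondecreasing functions of disjoint groups of entries. Chernoff bounds apply to their sums (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998).

**(F2)** Let $Y$ be an $N\times N$ matrix of independent Poisson variables whose mean has row and column sums at most $\nu$. Then
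$$\mathbb P(\|Y-\mathbb EY\|>t)\le2Ne^{-ct^2/(\nu+t)}.$$
This is the matrix Bernstein inequality (Tropp, 2012), applied to Bernoulli approximations of the entries.

**(F3)** Let $(A_{ij})_{i,j\le J}$ be Hermitian $d\times d$ matrices with sum zero and norms at most $b$. Put $\nu=\|\sum_{ij}A_{ij}^2\|/J$. For a uniform permutation $\pi$,
$$\mathbb P\Big(\Big\|\sum_iA_{i\pi(i)}\Big\|>t\Big)\le2d\,e^{-ct^2/(\nu+bt)}$$
(Mackey et al., 2014, Section 10).

**(F4)** Let $F$ be a polynomial in independent Poisson variables with mean vector $\mu$. Parseval's identity for Charlier polynomials states that
$$\mathbb EF^2=\sum_\beta\frac{\mu^\beta}{\beta!}\big(\partial_\mu^\beta\,\mathbb EF\big)^2,$$
where $\beta$ ranges over multi-indices.

Call an event *likely* if it fails with probability at most $\delta/(20L)$. Each upper bound uses fewer than twenty such events per level.

Let $B$ be the indicator of $R_{\ell+1}$, and let $B_a=B(a,\cdot)$ be its slice with first coordinate $a$.

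**Lemma 1 (Regularity).** *Under Assumption 1, each of the following is likely at each level, given that (a) holds at the levels above.*

*(a) Every rule has $W$-probability in $[\frac1{2N},\frac2N]$. Every coordinate marginal of $W$ takes values in $[\frac1{2v},\frac2v]$. Each symbol occurs in each coordinate of between $m/2$ and $2m$ rules.*

*(b) Each pair $(a,b)$ begins at most $m_2:=C(m/v+\Lambda)$ rules.*

*(c) $\|B_a-B_{a'}\|^2\ge cm$ for all $a\ne a'$.*

*(d) $\|K_a-K_{a'}\|^2\ge c/m$ for all $a\ne a'$.*

*Proof.* Work downward and condition on the higher rules. The law $\pi$ of the leftmost symbol at level $\ell+1$ takes values in $[\frac1{2v},\frac2v]$, either by (a) one level up or because the root is uniform. The array $W$ is a uniform permutation of a fixed list. This list contains each value $\pi(a)/m$ repeated $m$ times, padded with zeros.

A marginal of $W$ has mean $1/v$ and summands at most $2/N$. The rule counts in (a) have mean $m$, and those in (b) have mean $m/v$. So (F1) and union bounds give (a) and (b).

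For (c), condition on $B_a$, which has at least $m/2$ ones. The remaining rules are uniform among the other tuples, with density at most $fv/(v-1)\le(1+f_0)/2$. Except with probability $e^{-cm}$, the slice $B_{a'}$ therefore vanishes on a constant fraction of the support of $B_a$.

For (d), condition on all unordered pairs $\{W(a,b,z),W(a',b,z)\}$. Their orders are independent fair coins. Let $k_b$ count the $z$ for which exactly one member is nonzero. By (b) and (c), we may restrict to conditionings with $k_b\le2m_2$ and $\sum_bk_b\ge cm$.

The differences $K(a,b)-K(a',b)$ are then independent Rademacher sums, with variances at least $k_b/(4m^2)$. By Paley–Zygmund, each has square at least $k_b/(8m^2)$ with probability at least $1/12$. Chernoff's bound gives (d) for this pair except with probability $e^{-cm/m_2}$. Since $m/m_2\ge cC_0\Lambda$, a union bound finishes the proof. ∎

**Combining the levels.** By (a), it is likely that $CN\Lambda$ sentences display every element of $R_\ell$ as $X_1$. The same number displays all of $R_L$ once the lower levels are decoded. We may therefore analyze each clustering procedure as if $R_\ell$ were given.

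The success events below are invariant under renaming symbols. We analyze each level on the true latent symbols and take a union bound. If all these runs succeed, induction shows that the actual run agrees with them up to renaming. Hence the same sentences can serve every level. Finally, it is likely that the total size of the Poisson batches is at most twice its mean.

## B Analysis of the Context Operator (Section 4)

**Lemma 2 (Synonym test).** *Suppose that, for each pair $x\ne x'$, a bounded number of batches yields a random vector $z$ with mean $d$ and covariance $\Sigma$. Suppose that $d=0$ for synonyms, that $\|d\|^2\ge\theta$ otherwise, and that $\|\Sigma\|_F\le\theta/40$. Then it is likely that $C\Lambda$ batches identify all synonym pairs.*

*Proof.* For an independent copy $z'$, the product $\langle z,z'\rangle$ has mean $\|d\|^2$ and variance
$$\|\Sigma\|_F^2+2\langle d,\Sigma d\rangle\le\|\Sigma\|_F^2+2\|\Sigma\|_F\|d\|^2.$$
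By Chebyshev's inequality, comparison with $\theta/2$ errs with probability at most $4(1/1600+1/20)<1/4$. Take majorities, and a union bound over the $N^2$ pairs. ∎

### B.1 Theorem 1

The row and column sums of $M$ are at most $2D$. By (F2), it is likely that $\|Y^0-M\|\le C\sqrt{D\Lambda}$. Condition on such a $Y^0$.

Since $M$ has rank at most $v$, Weyl's inequality gives $\|Y^0(I-P)\|\le\|Y^0-M\|$. Hence $\|M(I-P)\|\le C\sqrt{D\Lambda}$. Each row of $M$ is repeated $m$ times, so
$$\|M_x(I-P)\|\le C\sqrt{D\Lambda/m}=C\sqrt{C_1}\,\Lambda.$$
For non-synonyms, (1) and Lemma 1(d) give
$$\|M_x-M_{x'}\|\ge cD/m=cC_1\Lambda.$$
Take $C_1$ large and put $z=(Y_x-Y_{x'})P$. Its mean vanishes for synonyms. Otherwise its squared norm is at least $\theta=cC_1^2\Lambda^2$.

The covariance of $z$ is $\Sigma=P\,\mathrm{diag}(u)P$ with $u=M_x+M_{x'}$. Lemma 1 gives $\|u\|_1\le4D$ and $\|u\|_\infty\le4Dm_2/m^2$. There are two cases.

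- If $m\le v$, then $m_2\le C\Lambda$, so $\|\Sigma\|_F\le\sqrt{\|u\|_1\|u\|_\infty}\le C\sqrt\Lambda\,D/m$.
- If $m>v$, then $m_2/m\le C\Lambda/v$. Since $P$ has rank at most $v$, we get $\|\Sigma\|_F\le\sqrt v\,\|u\|_\infty\le CD/m$.

In both cases $\|\Sigma\|_F\le CC_1\Lambda^{3/2}\le\theta/40$ for large $C_1$. Lemma 2 applies, using $O(\Lambda DN)=O(vm^2\Lambda^2)$ sentences. ∎

### B.2 Theorem 2

Let $\Pi=\mathbf 1\mathbf 1^\top/v$ and $\tilde K=K-\Pi$.

**Lemma 3.** *Under the hypotheses of Theorem 2, it is likely that $\|\tilde K\|\le\lambda:=C\sqrt{\Lambda/m}$ and that $\|(K^r)_a-(K^r)_{a'}\|^2\ge cm^{-r}$ for all $a\ne a'$.*

*Proof.* Let $(w_i)$ be the list of weights from Lemma 1. Apply (F3) to the Hermitian dilations of
$$vw_i\,(e_{\rho_1}e_{\rho_2}^\top-\Pi/v),\qquad \rho\in[v]^s.$$
Their norms are at most $4/m$, and $\nu\le v^{-1}\sum_i(vw_i)^2\le2/m$. This proves the first claim.

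For $S\subset[v]$, let $\partial S$ be the set of $b$ such that $K(a,b)>0$ for some $a\in S$. Put $\epsilon=1/(10r)$. If $|S|\le\epsilon v/m$, each $b$ lies in $\partial S$ with probability at least
$$1-e^{-m|S|/v}\ge(1-\epsilon/2)\,m|S|/v.$$
By (F1), $|\partial S|\ge(1-\epsilon)m|S|$ except with probability $e^{-cm|S|}$. A union bound covers all such $S$. Also by (F1), every symbol begins at most $(1+\epsilon)m$ rules.

For $j<r$, the set $\partial^j\{a,a'\}$ has size at most $3m^{r-1}\le\epsilon v/m$. Iterating the two bounds gives
$$|\partial^r\{a,a'\}|\ge1.8\,m^r,\qquad|\partial^r\{a'\}|\le1.2\,m^r.$$
Nonzero entries of $K$ are at least $1/(2m)$. So at least $0.6\,m^r$ symbols $b$ have $K^r(a,b)\ge(2m)^{-r}$ and $K^r(a',b)=0$. ∎

**The signal.** Take
$$D=C_1\Lambda^{1/2}m^{(r+1)/(2r)},\qquad Z=Y^1\cdots Y^r,\qquad z=Z_x-Z_{x'}.$$
By (1) and Lemma 3, the conditions on the mean in Lemma 2 hold with
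$$\theta=cD^{2r}/m^{r+1}=cC_1^{2r}\Lambda^r.$$
Note that $D\lambda=CC_1\Lambda m^{1/(2r)}\ge1$ and $m^{-1/2}\le\lambda\le1$.

**Powers of $K$.** The absolute row and column sums of $K$ and $\tilde K$ are at most $3$. Thus, for $1\le j\le r$,
$$K^j=\tilde K^j+\sum_{i<j}\tilde K^i\,\Pi\,K^{j-1-i}=:\tilde K^j+O_j,\qquad|O_j(a,b)|\le C/v.\tag{2}$$
Since $v\ge m^r$, it follows that $\|(K^j)_a\|\le C\lambda^j$. The entries of $M^j$ are therefore at most $C(D\lambda)^r/m$. This is at most $1$ when $C_0$ is large relative to $C_1$.

**The covariance.** Let $z_j=e_x^\top Y^1\cdots Y^j$. Write $\mu_j$ for its mean, $\Sigma_j$ for its covariance, and $q_j$ for its row vector of second moments. Given $z_{j-1}$, the coordinates of $z_j$ are independent. The law of total covariance gives
$$\Sigma_j=M^\top\Sigma_{j-1}M+\mathrm{diag}(q_{j-1}M)=\sum_{i=1}^j(M^{j-i})^\top\mathrm{diag}(q_{i-1}M)\,M^{j-i}.$$
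All these powers of $M$ have entries in $[0,1]$. Taking diagonals yields, entrywise,
$$q_j\le\mu_j+\sum_{i=1}^jq_{i-1}M^{j-i+1}.$$
By induction $q_j\le2^j\mu_j$. Hence
$$\Sigma_r\preceq2^r\sum_{j=1}^rA_j,\qquad A_j=(M^{r-j})^\top\mathrm{diag}(\mu_j)\,M^{r-j}.$$

For $j=r$,
$$\|A_r\|_F=\|\mu_r\|\le C(D\lambda)^r/\sqrt m\le CC_1^r\Lambda^r.$$
For $j<r$, put $p=(K^j)_{\sigma(x)}$, so that $\|p\|\le C\lambda^j$ and $\|p\|_1\le C$. By (1) and (2),
$$\|A_j\|_F=\frac{D^{2r-j}}m\big\|(K^{r-j})^\top\mathrm{diag}(p)K^{r-j}\big\|_F\le\frac{CD^{2r-j}}m\Big(\lambda^{2r-j}+\frac1v\Big).$$
Using $1/v\le\lambda^{2r}$ and $m^{1/(2r)}\ge\Lambda^r$, this is at most
$$C(D\lambda)^{2r-1}/m\le CC_1^{2r-1}\Lambda^{r-1}.$$

Finally, $\mathrm{Cov}(z)\preceq2\,\mathrm{Cov}(Z_x)+2\,\mathrm{Cov}(Z_{x'})$, and the Frobenius norm is monotone on positive semidefinite matrices. Thus $\|\mathrm{Cov}(z)\|_F\le C\theta/C_1$. For large $C_1$, Lemma 2 applies with $O(\Lambda DN)$ sentences. ∎

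## C Statistical and Computational Limits (Section 5)

### C.1 Theorem 3

**Upper bound.** A *candidate* consists of an $m$-to-one map $\tau:R_\ell\to[v]$ and an $N$-element set $B'\subset[v]^s$, which we identify with its indicator. Output any candidate such that $(\tau X_1,\dots,\tau X_s)\in B'$ for every sample. The truth $(\sigma,B)$ qualifies.

For a fixed candidate, define
$$T(t,a)=\frac{|\tau^{-1}(t)\cap\sigma^{-1}(a)|}m,\qquad G=T^{\otimes s}B.$$
The matrix $T$ is doubly stochastic, so $G$ has entries in $[0,1]$ that sum to $N$. By Lemma 1(a), one sample refutes the candidate with probability at least $\Delta/(2N)$, where
$$\Delta=\sum_{t\notin B'}G(t)=\tfrac12\|G-B'\|_1.$$

We show that $\Delta$ controls the distance to the truth. Let $Q=T^\top T$. Since $|G-B'|\ge G(1-G)$ entrywise and $\|T\|\le1$,
$$2\Delta\ge N-\|G\|^2\ge N-\|(T\otimes I)B\|^2=\tfrac12\sum_{a,a'}Q(a,a')\|B_a-B_{a'}\|^2.$$
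By Lemma 1(c), the last expression is at least $cm(v-\mathrm{tr}\,Q)\ge ch$, where
$$h=m\sum_t\big(1-\max_aT(t,a)\big).$$

Rename the candidate's symbols so that every entry of $T$ above $1/2$ lies on the diagonal. This is possible because no row or column contains two such entries. Then $\tau$ and $\sigma$ differ on at most $2h$ patches. Each symbol occurs in each coordinate of at most $2m$ rules, so
$$\|G-B\|_1\le2\sum_{a\in R_{\ell+1}}\sum_{i=1}^s\big(1-T(a_i,a_i)\big)\le8sh.$$
Consequently,
$$j:=|\{x:\tau(x)\ne\sigma(x)\}|+\|B'-B\|_1\le C\Delta.$$

At most $(Nv+v^s)^j$ renamed candidates have a given value of $j$. The probability that any incorrect candidate survives $n$ samples is therefore at most
$$\sum_{j\ge1}(Nv+v^s)^je^{-cnj/N}.$$
For $n=CN\Lambda$ this is at most $\delta/(20L)$.

**Lower bound.** Reveal all rules and parent maps below level $L$. A sentence then gives one uniform element of $R_L$ and no other information about it. Recovering the grammar determines $R_L$.

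By negative association, $n\le\frac12N\log N$ draws display all of $R_L$ with probability at most
$$\exp\big(-N(1-1/N)^n\big)=o(1).$$
Otherwise the posterior of $R_L$ is uniform over the $N$-element sets that contain the observed rules. There are at least $v^s-N+1$ such sets, so any guess succeeds with probability $o(1)$. ∎

### C.2 Theorem 4

Identify $R_{L-1}$ with $[N]$, so that the two distinguished rules are $1$ and $2$. Let $B$ be the indicator of $R_L$. Realize $\sigma=\sigma_{L-1}$ as the first coordinate of a uniform bijection $\xi:[N]\to[v]\times[m]$.

Given the lower rules, a sentence corresponds to an *edge* $e\in[N]^s$. Given $\sigma$, the edge counts are independent Poisson variables with means $pb_e$, where
$$p=n/N^s,\qquad b_e=B(\sigma(e))/f.$$
For a multiset $\beta$ of edges, let $V(\beta)$ be its vertex set, and put
$$b^\beta=\prod_{e\in\beta}b_e,\qquad\bar b^\beta=\prod_{e\in\beta}(b_e-1),\qquad Z_\beta=\mathbb E\,b^\beta.$$
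Below, $A$ denotes a quantity of the form $(k\log v)^C$.

**Patterns.** A *pattern* $\gamma$ is a multiset of edges in which some vertices are *pinned* to given symbols. Assign independent uniform symbols to the other, *free*, vertices. Let $t(\gamma)$ be the resulting expectation of $\bar b^\gamma$.

Form the incidence multigraph between edges and vertices, and merge all pinned vertices into one. Let $\mathrm{cyc}(\gamma)$ be the dimension of its cycle space. If $\gamma$ has $j$ edges, $w$ free vertices, and $u$ components with no pinned vertex, then
$$\mathrm{cyc}(\gamma)=(s-1)j-w+u\in[0,sj].\tag{3}$$

**Lemma 4 (Typical top rules).** *With probability at least $1-1/v$ over $B$:*

*(a) every pattern with $j\le k$ edges satisfies $|t(\gamma)|\le A^jm^{-j/2}v^{\mathrm{cyc}(\gamma)}$;*

*(b) every $\beta$ with $|\beta|\le k$ satisfies $Z_\beta\ge c^{|\beta|}$.*

*Proof.* Give $B$ independent $\mathrm{Bernoulli}(f)$ entries. It has exactly $N$ ones with probability at least $1/(v^s+1)$. So it suffices to show that the claims fail with probability at most $v^{-s-2}$ in this model.

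(a) Pin one vertex in each unpinned component and average over its symbol. This leaves (3) unchanged, so we may assume $u=0$.

Expand $\mathbb E_B\,t(\gamma)^{2h}$ over assignments of symbols to $2h$ copies of the free vertices. A term has absolute value at most $f^{-2hj}$. It vanishes unless every symbol tuple that occurs does so at least twice. A nonzero term therefore uses at most $hj$ distinct tuples.

By connectivity, these tuples can be ordered so that each contains a pinned symbol or a symbol of an earlier tuple. Hence at most $(s-1)hj$ symbols occur besides the pinned ones. We count assignments by listing these symbols and then choosing one of at most $2shk$ values for each free vertex. This gives
$$\big(\mathbb E_B\,t(\gamma)^{2h}\big)^{1/(2h)}\le f^{-j}(2shk)^w\,v^{(s-1)j/2-w}\le f^{-j}(2shk)^{sj}\,m^{-j/2}v^{\mathrm{cyc}(\gamma)}.$$
Up to renaming vertices, there are at most $k(v+sk)^{sk}$ expressions $t(\gamma)$. Markov's inequality with $h=\lceil Ck\log v\rceil$ and a union bound prove (a).

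(b) Put $d_0=\lfloor\log v/(2\log(1/f))\rfloor$. A *template* is a tuple over $[v]\cup\{*\}$ that contains $*$. Except with probability $e^{-c\sqrt v}$, two properties hold:

- Some constant tuple $(a^*,\dots,a^*)$ is a rule.
- For any $d\le d_0$ templates, at least $vf^d/4$ symbols turn all of them into rules when substituted for $*$.

The first fails with probability $(1-f)^v$. For the second, at least $v/2$ symbols appear in none of the templates. Their successes are independent, each with probability at least $f^d\ge v^{-1/2}$. Apply Chernoff's bound and a union bound over the $e^{O(\log^2v)}$ collections of templates.

Let $j=|\beta|$. At most $sj/(d_0+1)$ vertices lie in more than $d_0$ edges of $\beta$. Reveal $\sigma$ on $V(\beta)$ one vertex at a time, starting with these. Since $sk\le m/2$, every symbol has conditional probability at least $1/(2v)$ at each step.

Require the high-degree vertices to receive $a^*$. A later vertex that completes $d$ edges makes all of them rules with probability at least $f^d/8$. Therefore
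$$Z_\beta\ge(2v)^{-sj/(d_0+1)}\,8^{-sj}f^j\ge c^j,$$
because $v^{1/(d_0+1)}\le f^{-2}$. ∎

Fix such a $B$. For a vertex set $U$, define a polynomial in the variables $b_e$ by
$$\Phi^U_\gamma=\prod_{J\text{ meets }U}\bar b^J\prod_{J\text{ avoids }U}\big(\bar b^J-t(J)\big).$$
Here $J$ ranges over the connected components of $\gamma$, and $t(J)$ has no pinned vertices. The next lemma handles the dependence caused by equal class sizes.

**Lemma 5 (Balanced classes).** *Let $|U|\le sk+2$, $|\gamma|=j\le k$ and $w=|V(\gamma)\setminus U|$. For every value of $\xi|_U$,*
$$\big|\mathbb E\big[\Phi_\gamma^U\,\big|\,\xi|_U\big]\big|\le A^j\,(N^{s-1}/m)^{j/2}\,N^{-w/2}.$$

*Proof.* List the free vertices as $x_1,\dots,x_w$. Give them independent uniform values in $[v]\times[m]$, and multiply by the indicator that all values are distinct and avoid $\xi(U)$. This gives the desired expectation up to a normalizing factor of at most $2^w$. The indicator equals
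$$\prod_{i=1}^w\Big(1-\sum_{y\in U\cup\{x_1,\dots,x_{i-1}\}}\mathbf 1[\xi(x_i)=\xi(y)]\Big),$$
because the factor at the first collision is zero.

Expanding gives at most $(2sk+3)^w$ terms. In each term, some number $g$ of free vertices are glued to earlier vertices. The term equals $\pm N^{-g}$ times an expectation with independent symbols on the glued pattern $\gamma'$.

Suppose an unpinned component of $\gamma'$ involves no gluing. Then it is a component of $\gamma$ that avoids $U$. Its centered factor is independent of the others, so the term vanishes. In every remaining term, $\gamma'$ has at most $g$ unpinned components and exactly $w-g$ free vertices. By (3),
$$\mathrm{cyc}(\gamma')\le(s-1)j-w+2g.$$

Now multiply out the centered factors. This gives at most $2^j$ products $\pm t(\gamma'')\prod_Jt(J)$, where $\gamma''$ is $\gamma'$ with the edges of the selected components $J$ removed. Gluing cannot reduce the dimension of a cycle space, and edge-disjoint subgraphs have linearly independent cycle spaces. Hence
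$$\mathrm{cyc}(\gamma'')+\sum_J\mathrm{cyc}(J)\le\mathrm{cyc}(\gamma').$$
By Lemma 4(a), each product is at most $A^jm^{-j/2}v^{\mathrm{cyc}(\gamma')}$ in absolute value. Finally, $v\le\sqrt{N/f}$ gives
$$N^{-g}v^{\mathrm{cyc}(\gamma')}\le f^{-sj/2}N^{((s-1)j-w)/2}.$$
Since $w\le sj$, all the counting factors are absorbed by enlarging $A$. ∎

**A lower bound on the second moment.** Let $\hat F(b)$ be the mean of $F$ under Poisson intensities $pb$. It is a polynomial of degree at most $k$ in the formal variables $b_e$.

For $|\beta|\le k$, let $\mathbb E_\beta$ be expectation over $\xi$ reweighted by $b^\beta/Z_\beta$. Define a linear functional on polynomials by
$$\mathcal L_\beta(\phi)=\mathbb E_\beta[\partial^\beta\phi]/\beta!.$$
By (F4), Jensen's inequality and $\beta!\ge1$,
$$\mathbb EF^2=\sum_\beta\frac{\mathbb E\big[b^\beta(\partial^\beta\hat F)^2\big]}{\beta!\,p^{|\beta|}}\ge\sum_\beta\frac{Z_\beta}{p^{|\beta|}}\,\mathcal L_\beta(\hat F)^2.\tag{4}$$

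**The certificate.** Put $U_\beta=\{1,2\}\cup V(\beta)$ and $\Phi_\alpha=\Phi_\alpha^{\{1,2\}}$. The polynomial $\Phi_\alpha$ is $b^\alpha$ plus a combination of proper divisors of $b^\alpha$. So the $\Phi_\alpha$ with $|\alpha|\le k$ form a basis of the polynomials of degree at most $k$.

We have $\partial^\beta\Phi_\alpha=0$ unless $\beta\le\alpha$. In that case,
$$\partial^\beta\Phi_\alpha/\beta!=\binom\alpha\beta\,\Phi^{U_\beta}_{\alpha-\beta}.$$
Indeed, differentiation removes the centering from every component containing an edge of $\beta$. The components that remain centered are exactly the components of $\alpha-\beta$ that avoid $U_\beta$.

Define $\kappa_\emptyset=1$ and, recursively,
$$\kappa_\alpha=\mathbb E[\Phi_\alpha\mid\mathcal I]-\sum_{\beta<\alpha}\binom\alpha\beta\kappa_\beta\,\mathbb E_\beta\big[\Phi_{\alpha-\beta}^{U_\beta}\big].\tag{5}$$
Then $\mathbb E[\phi\mid\mathcal I]=\sum_\beta\kappa_\beta\mathcal L_\beta(\phi)$ for every basis element $\phi$, and hence for $\phi=\hat F$. Cauchy–Schwarz and (4) yield
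$$\mathbb E[F\mid\mathcal I]^2\le\mathbb EF^2\sum_{|\alpha|\le k}\frac{p^{|\alpha|}\kappa_\alpha^2}{Z_\alpha}.\tag{6}$$

**Bounding the certificate.** Put
$$\omega(\alpha)=(N^{s-1}/m)^{|\alpha|/2}\,N^{-|V(\alpha)\setminus\{1,2\}|/2}.$$
Conditioning on $\mathcal I$ is a mixture of conditionings on $\xi|_{\{1,2\}}$. Likewise, $\mathbb E_\beta$ is a mixture of conditionings on $\xi|_{U_\beta}$. So Lemma 5 gives
$$|\mathbb E[\Phi_\alpha\mid\mathcal I]|\le A^{|\alpha|}\omega(\alpha),\qquad\big|\mathbb E_\beta\Phi_{\alpha-\beta}^{U_\beta}\big|\le A^{|\alpha|-|\beta|}\frac{\omega(\alpha)}{\omega(\beta)}.$$
Induction in (5) now shows that $|\kappa_\alpha|\le(3kA)^{|\alpha|}\omega(\alpha)$. The inductive step uses, for $1\le j\le k$,
$$1+\sum_{i<j}\binom ji(3k)^i\le1+(e^{1/3}-1)(3k)^j\le(3k)^j.$$

At most $N^w(sk+2)^{sj}$ multisets have $j$ edges and $w\le sj$ vertices outside $\{1,2\}$. The factor $N^w$ cancels the factor $N^{-w}$ in $\omega^2$, and $pN^{s-1}/m=n/(vm^2)$. By Lemma 4(b), the sum in (6) is therefore at most
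$$1+\sum_{j=1}^k(sj+1)\left(\frac{(sk+2)^s(3kA)^2}{c}\cdot\frac n{vm^2}\right)^j\le1+\sum_{j\ge1}\eta^j\le1+2\eta.$$
This is the first claim of the theorem. The second follows from
$$\mathbb E(F-\mathbf 1_{\mathcal I})^2\ge\mathbb EF^2-2q\sqrt{(1+2\eta)\,\mathbb EF^2}+q\ge q-(1+2\eta)q^2.\qquad∎$$
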